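# On the Memory Complexity of Generating Long-Range Gibbs Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) and Born machines generate a sequence in one pass through a bounded memory. We determine how large this memory must be for pairwise Gibbs distributions on $n$ sites whose couplings decay as $|i-j|^{-\alpha}$ and which obey the concentration implied by a log-Sobolev inequality. On the negative side, for $1<\alpha<3/2$, an explicit high-temperature Ising chain requires $\exp(\Omega(n^{\nu}))$ hidden states, where $\nu=(3-2\alpha)/(4\alpha-2)$. This holds at any fixed total variation error below one, and for every tree-structured latent model. On the positive side, we construct HMMs that attain the exponent $\nu$ and that have polynomially many states once $\alpha>3/2$. We then prove that Born machines of polynomial bond dimension suffice for every $\alpha>1$, and fail for $\alpha<1$. Between the two thresholds, a classical Ising chain can be generated with $O(\log n)$ qubits of memory but needs $n^{\Omega(1)}$ bits.

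## 1 Introduction

A recurrent generator keeps a state, emits a symbol and updates the state. If the state has $b$ bits, the generator is a time-inhomogeneous HMM with $2^b$ states, however its updates are computed. The number of hidden states therefore measures the memory of finite-precision recurrent networks, state-space models and sliding-window models alike. Born machines (Han et al., 2018) replace the nonnegative transition weights by signed amplitudes and square the result. They describe generators whose memory is quantum.

Dependence that decays as a power of the distance is a standard obstacle for such models. It is observed in language and other natural sequences, and no fixed finite HMM reproduces it (Lin and Tegmark, 2017). This leaves open how the model must grow with the length of the sequence.

It is also unclear whether amplitudes help on such data. The known separations between Born machines and HMMs concern exact representation or specially designed targets (Glasser et al., 2019; Gao et al., 2022; Loconte et al., 2024). An advantage has been reported for long-range Ising chains (Aghamohammadi et al., 2017), but only over exact generators whose state is a function of the past output.

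For Gibbs distributions with couplings of size $|i-j|^{-\alpha}$, we ask three questions:

(i) When do polynomially many hidden states suffice, and how many are needed otherwise?

(ii) When does polynomial bond dimension suffice for a Born machine?

(iii) Does any gap between the two survive approximation?

We answer these questions for concentrated targets at every $\alpha\notin\{1,3/2\}$. The two models turn out to pay for different norms of the couplings that cross a cut. Hidden states pay for the nuclear norm, and amplitudes pay for the Frobenius norm. For two adjacent blocks of length $\ell$, the couplings of range about $\ell$ can have nuclear norm $\ell^{3/2-\alpha}$, while their Frobenius norm is $O(\ell^{1-\alpha})$. The resulting worst-case sizes at fixed error are as follows.

| Decay exponent | HMM states | Born bond dimension |
|---|---|---|
| $\alpha>3/2$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
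| $1<\alpha<3/2$ | $\exp\big(n^{\frac{3-2\alpha}{4\alpha-2}+o(1)}\big)$ | $\mathrm{poly}(n)$ |
| $0<\alpha<1$ | $\exp(n^{\Omega(1)})$ | $\exp(n^{\Omega(1)})$ |

Our contributions are the following.

- We prove a stretched-exponential lower bound for all tree-structured latent models. It applies to the long-range spin glass at high temperature and to an explicit chain with translation-invariant couplings.
- We construct HMMs that match this bound up to logarithmic factors in the memory, and that have polynomial size for $\alpha>3/2$.
- We derive an area law from concentration and use it to obtain polynomial-bond Born machines for $\alpha>1$. The earlier general polynomial bounds that we know of require $\alpha>2$. For the spin glass, our bound holds at every temperature.

## 2 Preliminaries

**Notation.** For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For a vector, $|\cdot|$ is the Euclidean norm. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. Logarithms are natural. Constants $c,C>0$ may change between lines and may depend on the fixed parameters $\alpha,\beta,\kappa,D,A,\gamma$ introduced below, but not on $n$ or the accuracy. We write
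$$\nu:=\frac{3-2\alpha}{4\alpha-2}.$$

### 2.1 Latent-State Models and Born Machines

Let $x_i\in\mathbb R^D$, and let $\mu=\bigotimes_{i=1}^n\mu_i$ be a product of $\sigma$-finite measures. One-hot vectors cover finite alphabets.

**Definition 2.1 (HMM and Born machine).** Let $f(x)=G_1(x_1)\cdots G_n(x_n)$ be a scalar product of measurable matrix-valued functions. If all entries are nonnegative and all dimensions are at most $S$, then $q\propto f\mu$ is an *HMM with $S$ states*. If the entries are real and all dimensions are at most $R$, then $q\propto f^2\mu$ is a *Born machine of bond dimension $R$*.

Normalizing by backward messages turns the first model into a time-inhomogeneous chain that emits a symbol on each transition. On a finite alphabet, the second can be sampled sequentially with $\lceil\log_2R\rceil$ qubits of memory (Schön et al., 2005).

Our lower bound covers a larger class.

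**Definition 2.2 (Latent tree model).** Take a tree of maximum degree three and assign the variables to distinct vertices. Each edge carries one of $S$ states. Each vertex has a nonnegative weight that depends on its incident states and on its variable, if it has one. The model is proportional to the product of the weights, summed over all states.

This class contains HMMs in any variable order. Up to a polynomial change in size, it also contains monotone structured-decomposable probabilistic circuits.

### 2.2 Long-Range Gibbs Distributions

**Definition 2.3 (Admissible target).** A probability measure
$$p(dx)\propto\exp\Big(\sum_{i<j}x_i^\top J_{ij}x_j\Big)\mu(dx),\qquad \|J_{ij}\|_F\le\beta|i-j|^{-\alpha},$$
is *$\alpha$-admissible* if every convex $1$-Lipschitz function $f$ is integrable and satisfies
$$p\big(|f-\mathbb E_pf|\ge t\big)\le2e^{-t^2/\kappa^2}\qquad(t>0).\tag{1}$$

**Remark 2.4 (Examples).** By the Herbst argument, (1) follows from a log-Sobolev inequality with a dimension-free constant (Bakry et al., 2014). This covers uniformly strongly log-concave targets, such as well-conditioned Gaussian and $\phi^4$ chains. It also holds for the high-temperature Ising models below (Lemma A.2).

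Our hard targets are the *signed chains*
$$p_w(x)\propto\exp\Big(\beta\sum_{i<j}\frac{w_{ij}}{|i-j|^\alpha}x_ix_j\Big),\qquad x\in\{\pm1\}^n,\tag{2}$$
where $w$ is symmetric, with zero diagonal and off-diagonal entries $\pm1$. We call $w$ *flat* if
$$\|w_{I\times I}\|\le A\sqrt{|I|+\log n}\quad\text{for every interval }I.$$

Independent uniform signs give the long-range spin glass of Kotliar et al. (1983), with sign disorder. They are flat, for an absolute $A$, with probability $1-O(n^{-2})$, by the standard norm bound for random symmetric matrices (Vershynin, 2018) and a union bound.

An explicit flat example is $w_{ij}=r_{|i-j|}$ for $i\ne j$, where $r$ is the Rudin–Shapiro sequence. Indeed, $\sup_{|z|=1}|\sum_{k\le\ell}r_kz^k|=O(\sqrt\ell)$ (Rudin, 1959), and this bounds the norm of each Toeplitz block.

## 3 Main Results

We begin with the limits of latent states, then give the matching construction, and finally turn to Born machines.

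### 3.1 Hardness for Latent-State Models

**Theorem 3.1 (Latent-state lower bound).** *Let $1<\alpha<3/2$. There is $\beta_0(\alpha)>0$ such that, for $0<\beta\le\beta_0$ and flat $w$, the chain $p_w$ is $\alpha$-admissible and has the following property. For fixed $\delta\in(0,1)$ and sufficiently large $n$, every latent tree model $q$ with $S$ states and $\mathrm{TV}(p_w,q)\le1-\delta$ satisfies*
$$\log S\ge c\,(\delta n)^{\nu}.$$

Conditioning on a latent state moves the mean of a block by only $O(\sqrt{\log S})$. A flat coupling matrix spreads its correlation over many directions, so such a small displacement cannot reproduce it. The discrepancy in one window is tiny, but it becomes detectable when summed along the chain. The proof is in Appendix B.1.

### 3.2 Optimal Approximation by HMMs

**Theorem 3.2 (HMM approximation).** *Let $p$ be $\alpha$-admissible with $\alpha>1$, let $\varepsilon\in(0,1)$, and put $\Lambda=\log(2n/\varepsilon)$. There is an HMM $q$ with $\mathrm{TV}(p,q)\le\varepsilon$ whose number of states satisfies*
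$$\log S\le\begin{cases}C\Lambda,&\alpha>3/2,\\ C\Lambda^3\,(n/\varepsilon^2)^{\nu},&1<\alpha\le3/2.\end{cases}$$

For comparison, discarding the negligible couplings and remembering the remaining window would store about $n^{1/(2\alpha-1)}$ symbols. Our construction instead writes the interaction as a Poisson superposition of small nonnegative automata, one for each singular direction of a coupling block. Only the automata that are currently running occupy memory. The proof is in Appendix C.1.

**Remark 3.3 (Ferromagnetic chains are easy).** For an admissible chain (2) with all $w_{ij}=1$, polynomially many states suffice for every $\alpha>1$; see the end of Appendix C.1. Slow decay alone therefore does not force a large memory.

### 3.3 Polynomial-Bond Approximation by Born Machines

The first step bounds the total correlation across a cut, independently of $n$.

**Lemma 3.4 (Area law for covariances).** *Let $p$ be admissible and split $x=(x_L,x_R)$. Write the interaction between the two parts as $x_L^\top Kx_R$, and let $\Gamma=\operatorname{Cov}_p(x_L,x_R)$. Then $\|\Gamma\|_F\le C\|K\|_F$, where $C$ depends only on $\kappa$.*

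For $\alpha>1$, every cut of the chain has $\|K\|_F=O(1)$. The lemma then implies that the long-range energy across a cut is small on typical configurations, although its maximum can grow with $n$. This permits a short Taylor expansion of the amplitude.

**Theorem 3.5 (Polynomial-bond approximation).** *Let $p$ be $\alpha$-admissible with $\alpha>1$. For every $\gamma>0$ and $\varepsilon\in(0,1)$, there is a Born machine $q$ with $\mathrm{TV}(p,q)\le\varepsilon$ and*
$$R\le C\,(n/\varepsilon^2)^{\frac1{2\alpha-2}+\gamma}.$$

For random signs, averaging over the disorder replaces concentration.

**Theorem 3.6 (Spin glass at every temperature).** *Let $\alpha>1$, $\beta,\gamma>0$ and $\varepsilon,\eta\in(0,1)$. With probability at least $1-\eta$ over independent uniform signs, $p_w$ is within total variation $\varepsilon$ of a Born machine with*
$$R\le C\,\big(n/(\eta\varepsilon^2)\big)^{\frac1{2\alpha-2}+\gamma}.$$

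The lemma is proved in Appendix A.3, and the two theorems in Appendices C.2 and C.3. The threshold $\alpha=1$ cannot be lowered (Appendix B.2).

**Proposition 3.7 (Failure below $\alpha=1$).** *For $0<\alpha<1$ and sufficiently large $n$, there is an $\alpha$-admissible Gaussian, with $\kappa=2$, such that every Born machine or HMM within total variation $1-\delta$ has bond dimension or state count at least $\delta^2\exp(cn^{1-\alpha})$.*

Theorems 3.1, 3.2 and 3.5 together answer question (iii).

**Corollary 3.8 (Exponential memory gap).** *Fix $1<\alpha<3/2$, $0<\beta\le\beta_0(\alpha)$ and $\varepsilon\in(0,1)$. The Rudin–Shapiro chain can be generated to total variation error $\varepsilon$ with $O(\log n)$ qubits of memory. The least memory of a classical one-pass generator is $n^{\nu+o(1)}$ bits. The same holds for the spin glass with high probability.*

## 4 Related Work

**Expressiveness of amplitudes.** Glasser et al. (2019) and Loconte et al. (2024, 2025) separate squared models from monotone ones under exact representation. Gao et al. (2022) obtain a superpolynomial gap from quantum contextuality. Gu et al. (2012) and Aghamohammadi et al. (2017) compare the memory entropies of exact predictive models.

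An exponential gap that tolerates error goes back to the disjoint-set sampling problem of Ambainis et al. (2003). The nuclear norm appears in Wyner's common information of weakly correlated Gaussian vectors (Satpathy and Cuff, 2015), and our moment estimates resemble rectangle arguments for gap-Hamming (Chakrabarti and Regev, 2012). Those results concern a single bipartition. We treat a whole Gibbs chain against arbitrary latent trees and identify the exponent.

**Low-rank approximation of Gibbs distributions.** Rohrbach et al. (2022) bound tensor-train ranks of Gaussians whose off-diagonal precision blocks have low rank or exponentially decaying singular values. Li et al. (2026) obtain polynomial-bond Born machines for log-Sobolev targets with a gapped, finite-range induced Hamiltonian.

For quantum chains with $\alpha>2$, quasi-polynomial and then polynomial bond dimensions were proved at all temperatures (Achutha et al., 2025; Kim and Kuwahara, 2025). Mutual information is known to stay bounded down to $\alpha>1$ under clustering (Kim et al., 2025), and to be controlled by mixed derivatives under log-Sobolev assumptions (Baptista et al., 2022). Lemma 3.4 is a statement of that kind. Theorem 3.5 needs more, namely a polynomial tail for the singular values at each cut.

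**Techniques.** The Poisson representation is in the tradition of random-cluster augmentations (Edwards and Sokal, 1988). Weighted truncation of Taylor series is standard in parametric approximation (Cohen et al., 2011). Using random signs to improve the effective decay of couplings is classical in the theory of long-range spin glasses (Khanin, 1980).

## 5 Discussion and Conclusion

**Bounded mutual information does not imply small memory.** The Born approximations show that the hard chains carry little information across any cut. A classical generator still needs polynomially many bits, because its state must make the past and the future conditionally independent.

**The bounds concern representation.** The HMM is explicit given the couplings and the mean of $p$. For the Born machine we prove existence only. The lower bound is proved at high temperature. It does not cover generators that reread their output, or circuits that mix many different trees. We do not determine the endpoints $\alpha=1$ and $\alpha=3/2$, nor the best degrees of the polynomials.

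**Conclusion.** For concentrated pairwise Gibbs distributions, the threshold for polynomial size is $\alpha=3/2$ for hidden states and $\alpha=1$ for amplitudes. Between them, the optimal classical memory is $n^{(3-2\alpha)/(4\alpha-2)+o(1)}$.

## References

- R. Achutha, D. Kim, Y. Kimura, T. Kuwahara. Provably efficient simulation of 1D long-range interacting systems at any temperature. *Phys. Rev. Lett.*, 2025.
- R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.
- C. Aghamohammadi, J. Mahoney, J. Crutchfield. Extreme quantum advantage when simulating classical systems with long-range interaction. *Sci. Rep.*, 2017.
- A. Ambainis, L. Schulman, A. Ta-Shma, U. Vazirani, A. Wigderson. The quantum communication complexity of sampling. *SIAM J. Comput.*, 2003.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
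- R. Baptista, Y. Marzouk, O. Zahm. Gradient-based data and parameter dimension reduction for Bayesian models. Preprint, 2022.
- R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 2012.
- A. Cohen, R. DeVore, C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.*, 2011.
- R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.
- X. Gao, E. Anschuetz, S.-T. Wang, J. I. Cirac, M. Lukin. Enhancing generative models via quantum correlations. *Phys. Rev. X*, 2022.
- I. Glasser, R. Sweke, N. Pancotti, J. Eisert, J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.
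- M. Gu, K. Wiesner, E. Rieper, V. Vedral. Quantum mechanics can reduce the complexity of classical models. *Nat. Commun.*, 2012.
- Z.-Y. Han, J. Wang, H. Fan, L. Wang, P. Zhang. Unsupervised generative modeling using matrix product states. *Phys. Rev. X*, 2018.
- K. Khanin. Absence of phase transitions in one-dimensional long-range spin systems with random Hamiltonian. *Theor. Math. Phys.*, 1980.
- D. Kim, T. Kuwahara. Spectral small-incremental-entangling: breaking quasi-polynomial complexity barriers in long-range interacting systems. Preprint, 2025.
- D. Kim, T. Kuwahara, K. Saito. Thermal area law in long-range interacting systems. *Phys. Rev. Lett.*, 2025.
- G. Kotliar, P. W. Anderson, D. Stein. One-dimensional spin-glass model with long-range random interactions. *Phys. Rev. B*, 1983.
- C. Li, Z. Tao, Y. Cong, J. Xu, Q. Zhao. On the approximation complexity of matrix product operator Born machines. arXiv:2605.11471, 2026.
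- H. Lin, M. Tegmark. Critical behavior in physics and probabilistic formal languages. *Entropy*, 2017.
- L. Loconte et al. Subtractive mixture models via squaring: representation and learning. *ICLR*, 2024.
- L. Loconte, S. Mengel, A. Vergari. Sum of squares circuits. *AAAI*, 2025.
- I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- P. Rohrbach, S. Dolgov, L. Grasedyck, R. Scheichl. Rank bounds for approximating Gaussian densities in the tensor-train format. *SIAM/ASA J. Uncertain. Quantif.*, 2022.
- W. Rudin. Some theorems on Fourier coefficients. *Proc. AMS*, 1959.
- S. Satpathy, P. Cuff. Gaussian secure source coding and Wyner's common information. *ISIT*, 2015.
- C. Schön, E. Solano, F. Verstraete, J. I. Cirac, M. Wolf. Sequential generation of entangled multiqubit states. *Phys. Rev. Lett.*, 2005.
- M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
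- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Analytic Preliminaries and Proofs

Throughout, we assume $\mathbb E_px=0$. Translating $x$ adds only one-site terms to the energy, and these can be absorbed into the measures $\mu_i$ and the matrices $G_i$.

### A.1 Moments of linear and quadratic forms

**Lemma A.1.** *Let $X$ have mean zero and satisfy (1). Let $u$ be a unit vector, $r\ge1$, and $Q=X^\top MX-\mathbb EX^\top MX$. Then:*

*(a) $\|\langle u,X\rangle\|_r\le C\sqrt r$, and in particular $\|\operatorname{Cov}X\|\le C$;*

*(b) $\|Q\|_r\le Cr\|M\|_F$;*

*(c) $\log\mathbb Ee^{\lambda Q}\le C\lambda^2\|M\|_F^2$ whenever $|\lambda|\,\|M\|\le c$.*

*The same bounds hold for $X-X'$, where $X'$ is an independent copy.*

*Proof.* Part (a) is (1) for a linear function. Adamczak (2015) proves that a mean-zero vector satisfying (1) obeys
$$\Pr(|Q|\ge t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\kappa^4\|M\|_F^2},\frac t{\kappa^2\|M\|}\Big\}\Big).$$
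Hence $\|Q\|_r\le C(\sqrt r\|M\|_F+r\|M\|)$, which gives (b). Inserting this bound into the exponential series, whose linear term vanishes, gives (c).

For convex $1$-Lipschitz $f$, apply (1) first to $f(\cdot-X')$ and then to $x'\mapsto\mathbb Ef(X-x')$. Both functions are convex and $1$-Lipschitz, so $X-X'$ satisfies (1) with constant $\sqrt8\,\kappa$. ∎

### A.2 High-temperature Ising chains

**Lemma A.2.** *Let $\alpha>1$ and $\beta\le\beta_0(\alpha)$. For every sign matrix $w$, the chain $p_w$ satisfies (1) with an absolute constant, and*
$$w_{ij}\,\mathbb E[x_ix_j]\ge\tfrac\beta2|i-j|^{-\alpha}\qquad(i\ne j).\tag{3}$$

*Proof.* Let $J$ be the symmetric coupling matrix. For small $\beta_0$, its absolute row sums are at most $1/4$.

*Step 1: concentration.* We use the decomposition of Bauerschmidt and Bodineau (2019). Put $M=J+I/4$, so that $0\preceq M\preceq I/2$. Then $p_w$ is a mixture of product measures with fields $M^{1/2}g$, where $g$ has density proportional to
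$$\exp\Big(-|g|^2/2+\sum_i\log\cosh(M^{1/2}g)_i\Big).$$
This density is $\frac12$-strongly log-concave.

Let $f$ be convex and $1$-Lipschitz. Given $g$, Talagrand's (1996) inequality for independent bounded variables makes $f-\mathbb E[f\mid g]$ sub-Gaussian with an absolute constant. The derivative of $\mathbb E[f\mid g]$ along a unit field direction $u$ is $\operatorname{Cov}(f,\langle u,x\rangle\mid g)$, which is $O(1)$ by Cauchy–Schwarz. Thus $\mathbb E[f\mid g]$ is Lipschitz in $g$, and hence also sub-Gaussian. This proves (1).

*Step 2: correlations.* Let $J'$ be $J$ with the bond $ij$ removed, and let $c_0$ be the mean of $x_ix_j$ under $J'$. Restoring the bond gives
$$\mathbb E[x_ix_j]=\frac{c_0+\tanh J_{ij}}{1+c_0\tanh J_{ij}}.\tag{4}$$

We bound $c_0$ by Dobrushin's comparison argument. Couple the Glauber dynamics for $J'$ conditioned on $x_j=1$ and on $x_j=-1$, using optimally coupled updates, and take a stationary law. The disagreement probabilities satisfy $d_j=1$ and $d_k\le\sum_l|J'_{kl}|d_l$ for $k\neq j$. Spin-flip symmetry gives $|c_0|\le d_i$. Iterating, and using $J'_{ij}=0$,
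$$|c_0|\le\sum_{m\ge2}(|J|^m)_{ij},$$
where $|J|$ is the entrywise absolute value.

Put $\varphi_{ij}=\max(1,|i-j|)^{-\alpha}$. One of $|i-k|$ and $|k-j|$ is at least $|i-j|/2$, so $\sum_k\varphi_{ik}\varphi_{kj}\le C_\alpha\varphi_{ij}$. Therefore $|c_0|\le2C_\alpha\beta^2\varphi_{ij}$ when $\beta C_\alpha\le1/2$. Substituting into (4) proves (3) for small $\beta_0$. ∎

### A.3 The area law

**Lemma 3.4 (restated).** $\|\Gamma\|_F\le C\|K\|_F$.

*Proof.* Let $P$ be the law of two independent samples $(x,x')$, and let $P'$ be its image under the exchange of $x_R$ and $x'_R$. With $z=x-x'$, all terms within one side cancel, and
$$\log\frac{dP}{dP'}=z_L^\top Kz_R.$$
Hence $\mathrm{KL}(P\|P')=2\langle K,\Gamma\rangle$.

Let $V=z_L^\top\Gamma z_R$. Then $\mathbb E_PV=2\|\Gamma\|_F^2$, and the exchange maps $V$ to $-V$. Since $\|\Gamma\|\le C$, Lemma A.1(c) shows that, for a small constant $\lambda>0$,
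$$\log\mathbb E_{P'}e^{\lambda V}=\log\mathbb E_Pe^{-\lambda V}\le(-2\lambda+C\lambda^2)\|\Gamma\|_F^2\le0.$$
The variational formula for relative entropy now gives
$$2\lambda\|\Gamma\|_F^2\le\mathrm{KL}(P\|P')\le2\|K\|_F\|\Gamma\|_F.\qquad∎$$

## Appendix B. Lower Bounds

### B.1 Latent tree models

**Theorem 3.1 (restated).** *For $1<\alpha<3/2$, small $\beta$ and flat $w$, the bound $\mathrm{TV}(p_w,q)\le1-\delta$ implies $\log S\ge c(\delta n)^\nu$ for sufficiently large $n$.*

*Proof.* Admissibility follows from Lemma A.2. Write $p=p_w$. Fix an integer $\ell$ with $\max(4,\log n)\le\ell\le n$, and take $N=\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$, called windows. Put $k=\log(S^3n^4)$. We show that
$$k\le c\,\ell^{3/2-\alpha}\quad\Longrightarrow\quad\mathrm{TV}(p,q)\ge1-\frac{10}n-\frac{C\ell^{2\alpha-1}}n.\tag{5}$$

*Step 1: cut the tree.* For each window, take a centroid of the tree with respect to the window's variables. Its heaviest branch contains between $(\ell-1)/3$ and $\ell/2$ of them. The edge leading to that branch therefore has at least $\ell/4$ window variables on each side. Mark this edge.

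The smallest subtree containing the marked edges has at most $N$ vertices of degree three. Delete the marked edges and all edges at those vertices. At most $4N$ edges are deleted, so at most $5N$ components remain. Each component is either one of those vertices or meets the subtree in a path. It therefore touches at most three deleted edges.

Let $x_v$ denote the $n_v$ variables of component $v$, and let $p_v,q_v$ be their marginals. Let $z$ list the states on the deleted edges. Under $q$, the blocks $x_v$ are independent given $z$. The conditional law of $x_v$ depends only on the boundary states $z_{\partial v}$, which take at most $S^3$ values.

*Step 2: define a test.* Set $W_{ij}=w_{ij}$ if $i,j$ lie in the same window and in different components, and $W_{ij}=0$ otherwise. Removing diagonal blocks at most doubles the operator norm, so flatness gives $\|W\|\le C\sqrt\ell$. Also $\|W\|_F^2\le n\ell$.

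Let $T=x^\top Wx$. Each window contributes at least $\ell^2/8$ ordered pairs. By (3) and Lemma A.1(b),
$$\mathbb E_pT\ge2\tau,\qquad\operatorname{Var}_pT\le Cn\ell,\qquad\tau:=\frac{\beta n\ell^{1-\alpha}}{64}.$$
Define
$$\mathcal E=\{T\ge\tau\}\cap\{q_v(x_v)\le n^2p_v(x_v)\text{ for all }v\}.$$
Each marginal condition fails with $p$-probability at most $n^{-2}$. By Chebyshev's inequality,
$$p(\mathcal E)\ge1-5/n-Cn\ell/\tau^2.\tag{6}$$

*Step 3: remove rare states.* With $q$-probability at least $1-5/n$, every $v$ satisfies $q(z_{\partial v})\ge S^{-3}n^{-2}$. If in addition $x\in\mathcal E$, then
$$q(x_v\mid z)\le\frac{q_v(x_v)}{q(z_{\partial v})}\le e^kp_v(x_v)\quad\text{for all }v.$$
Define $y_v=x_v\,\mathbf 1\{q(x_v\mid z)\le e^kp_v(x_v)\}$. These vectors are independent given $z$, and
$$q(\mathcal E)\le5/n+\max_zq(y^\top Wy\ge\tau\mid z).\tag{7}$$

*Step 4: bound the conditional moments.* Fix $z$. If $f(0)=0$, then
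$$\mathbb E\big[|f(y_v)|\,\big|\,z\big]\le\mathbb E\big[|f(y_v)|^k\,\big|\,z\big]^{1/k}\le e\,\|f(x_v)\|_{L^k(p)}.$$
Apply this to linear forms, to their squares, and to quadratic forms of unit Frobenius norm. The last have $p$-mean at most $C\sqrt{n_v}$ in absolute value. By Lemma A.1, the conditional mean $m_v$ and covariance $\Sigma_v$ of $y_v$ satisfy
$$|m_v|^2\le Ck,\qquad\|\Sigma_v\|\le Ck,\qquad\|\Sigma_v\|_F\le C(\sqrt{n_v}+k).$$
Here we used that a covariance is dominated by the second-moment matrix.

Write $y=m+\zeta$ and $\Sigma=\bigoplus_v\Sigma_v$. Then
$$|m^\top Wm|\le C\sqrt\ell\,Nk\le Cnk/\sqrt\ell.$$
Under the hypothesis of (5), with $c$ small, this is at most $\tau/2$, and also $k\le\sqrt\ell$.

The diagonal blocks of $W$ vanish and the $\zeta_v$ are independent and centered. Therefore
$$\mathbb E(\zeta^\top W\zeta)^2=2\operatorname{tr}(W\Sigma W\Sigma)\le2\|W\|^2\|\Sigma\|_F^2\le C\ell(n+Nk^2)\le Cn\ell,$$
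$$\mathbb E(m^\top W\zeta)^2\le\|\Sigma\|\,\|W\|^2|m|^2\le C\ell Nk^2\le Cn\ell.$$
By Markov's inequality, the last term of (7) is at most $Cn\ell/\tau^2\le C\ell^{2\alpha-1}/n$. Together with (6), this proves (5).

*Step 5: choose the scale.* Take $\ell=\lfloor(c'\delta n)^{1/(2\alpha-1)}\rfloor$ with $c'$ small. For large $n$ this value is allowed, and the conclusion of (5) would give $\mathrm{TV}(p,q)>1-\delta$. Hence
$$3\log S+4\log n>c\,\ell^{3/2-\alpha}.$$
Since $(3/2-\alpha)/(2\alpha-1)=\nu>0$, the theorem follows. ∎

### B.2 Exponents below one

**Proposition 3.7 (restated).** *For $0<\alpha<1$, some admissible Gaussian forces size at least $\delta^2\exp(cn^{1-\alpha})$.*

*Proof.* Let the $\mu_i$ be standard Gaussian. Put $b=\lceil n^\alpha\rceil$, $k=\lfloor n/(2b)\rfloor$ and $\beta_1=\min(\beta,1/2)$. Choose $k$ disjoint blocks of size $b$ in each half of the chain, and match them in pairs. Give coupling $\beta_1/b$ to every two sites in matched blocks. The decay bound holds, and the precision matrix is at least $I/2$, so (1) holds with $\kappa=2$.

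View $\psi=\sqrt{dp/d\mu}$ as an operator between the halves. After a rotation within each block, it is the tensor product of a rank-one factor and $k$ copies of one correlated bivariate amplitude. Its operator norm is therefore $\lambda^k$, for some $\lambda=\lambda(\beta_1)<1$.

For either model with size $R$, we have $dq/d\mu\le f(x_L)^2g(x_R)^2$ with $\|f\|_2^2\le R$ and $\|g\|_2=1$. For a Born machine, apply Cauchy–Schwarz to the singular value decomposition of its amplitude. For an HMM, let $f^2$ be the sum of the conditional densities of $x_L$ given the middle state, and let $g^2$ be the density of $x_R$. Thus
$$\delta\le1-\mathrm{TV}(p,q)\le\int\psi\sqrt{dq/d\mu}\,d\mu\le\sqrt R\,\lambda^k.\qquad∎$$

## Appendix C. Representation Guarantees

### C.1 Construction of the HMM

**Theorem 3.2 (restated).** *Error $\varepsilon$ is attained with $\log S\le C\Lambda$ if $\alpha>3/2$, and with $\log S\le C\Lambda^3(n/\varepsilon^2)^\nu$ if $1<\alpha\le3/2$.*

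*Proof.*

*Step 1: decompose the energy.* A pair $i<j$ has *scale* $s$ if $2^s\le j-i<2^{s+1}$. Group the pairs of scale $s$ by the dyadic interval $I$ of length $2^s$ that contains $i$. Then $j$ lies in the interval $I^+$ of the next $2^{s+1}$ sites, truncated at $n$.

Each group $U=(s,I)$ contributes $x_I^\top K_Ux_{I^+}$. It contains at most $4^s$ pairs, and $K_U$ has rank at most $D2^s$. Hence
$$\|K_U\|_F\le\beta2^{(1-\alpha)s},\qquad\|K_U\|_*\le\beta\sqrt D\,2^{(3/2-\alpha)s}.\tag{8}$$
Call $U$ *active* at a cut if both sites adjacent to the cut lie in $I\cup I^+$. At each cut, at most three groups of each scale are active.

The singular value decomposition writes the contribution of $U$ as $\sum_{e\in U}\sigma_ea_eb_e$, where $a_e=\langle u_e,x_I\rangle$ and $b_e=\langle v_e,x_{I^+}\rangle$. There are at most $Dn^2$ such modes $e$ in total.

The couplings of scale greater than $s_1$ have squared Frobenius norm at most $Cn2^{-(2\alpha-1)s_1}$. Choose $s_1$ so that this is at most $c\varepsilon^2$ and
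$$2^{s_1}\le C(n/\varepsilon^2)^{1/(2\alpha-1)}.\tag{9}$$
Let $Q$ be the energy of these couplings minus its mean. From now on, only scales $s\le s_1$ are used.

*Step 2: replace each mode by a bounded one.* Let $s_0$ be a large constant, fixed in Step 3. Put $\rho=C\sqrt\Lambda$ and $B=(2^{s_0}+3)\rho$. We work on the box $\mathcal B=\{\max_i|x_i|\le\rho\}$.

For a mode of scale $s$, round each one-site term of $a_e$ to one of the two nearest multiples of $\rho2^{-s-1}$, independently and without bias. The resulting sum $\tilde a_e$ has mean $a_e$ and satisfies $|\tilde a_e-a_e|\le\rho$. Its partial sums take at most $2\cdot4^{s+1}+1\le9\cdot4^s$ values.

Let $\hat a_e(x)$ be the expectation of $\tilde a_e$ clipped to $[-B,B]$, and define $\hat b_e$ in the same way. On $\mathcal B$, we have $\hat a_e=a_e$ if $s<s_0$ or if $|a_e|\le B-\rho$, and likewise for $b_e$. Define
$$\hat p\propto\mathbf 1_{\mathcal B}\exp\Big(\sum_e\sigma_e\hat a_e\hat b_e\Big)\mu.$$

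*Step 3: compare $\hat p$ with $p$.* We have $\hat p\propto hp$, where
$$h=\mathbf 1_{\mathcal B}\,e^{-Q+\Delta},\qquad\Delta=\sum_e\sigma_e(\hat a_e\hat b_e-a_eb_e).$$
Thus $\mathrm{TV}(p,\hat p)\le\mathbb E_p|h-1|$.

Let $\mathcal G$ be the event that all $|x_i|$, $|a_e|$ and $|b_e|$ are at most $\rho$. By (1) and a union bound, $p(\mathcal G^c)\le c\varepsilon^2$. On $\mathcal G$ we have $\Delta=0$.

Suppose that a term of $\Delta$ is nonzero on $\mathcal B$. Then its scale is at least $s_0$, and $t=\max(|a_e|,|b_e|)$ exceeds $B-\rho\ge\max(B/2,2\rho)$. So
$$|\hat a_e\hat b_e-a_eb_e|\le B^2+t^2\le20(t-\rho)^2.$$
Consequently $|\Delta|\le20\Psi^2$ on $\mathcal B$, where
$$\Psi(x)^2=\sum_{e:\ s\ge s_0}\sigma_e\big[(|a_e|-\rho)_+^2+(|b_e|-\rho)_+^2\big].$$

The function $\Psi$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. The singular vectors within a group are orthonormal, and each site belongs to at most three groups per scale. By (8), the squared Lipschitz constant of $\Psi$ is at most $3\beta\sum_{s\ge s_0}2^{(1-\alpha)s}$. Moreover, $\Psi$ vanishes on $\mathcal G$, which has probability at least $1/2$. For a large enough constant $s_0$, (1) therefore gives $\mathbb E_pe^{80\Psi^2}\le2$.

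By Lemma A.1(c) and Jensen's inequality, $\mathbb Ee^{-4Q}\le2$ and
$$\mathbb E(e^{-Q}-1)^2\le\mathbb Ee^{-2Q}-1\le\varepsilon^2/16.$$
Hölder's inequality now yields
$$\mathbb E|h-1|\le\frac\varepsilon4+p(\mathcal G^c)+p(\mathcal G^c)^{1/2}\big(\mathbb Ee^{-4Q}\big)^{1/4}\big(\mathbb Ee^{80\Psi^2}\big)^{1/4}\le\frac\varepsilon2.$$

*Step 4: make the weights nonnegative.* Define
$$\lambda_U(x)=\sum_{e\in U}\sigma_e(B^2+\hat a_e\hat b_e)=\sum_{e\in U}\sum_{\xi=\pm1}\frac{\sigma_e}2(B+\xi\hat a_e)(B+\xi\hat b_e).$$
Then $0\le\lambda_U\le2B^2\|K_U\|_*$ and $\hat p\propto\mathbf 1_{\mathcal B}\prod_Ue^{\lambda_U}\mu$.

On $\mathcal B$, the function $\lambda_U$ is a product of nonnegative matrices along $I\cup I^+$, of dimension at most $d_s=18D\,8^s$. The corresponding automaton first chooses $(e,\xi)$ with weight $\sigma_e/2$. It tracks the rounded partial sum on $I$, using the rounding probabilities as transition weights. At the end of $I$ it multiplies by $B+\xi\operatorname{clip}(\tilde a_e)\ge0$. It then resets the sum and does the same on $I^+$.

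Consider the joint law of $x$ and integers $m_U\ge0$ proportional to
$$\mathbf 1_{\mathcal B}(x)\prod_U\frac{\lambda_U(x)^{m_U}}{m_U!}\,\mu(dx).$$
Its $x$-marginal is $\hat p$. Given $x$, the $m_U$ are independent Poisson variables with means $\lambda_U(x)$.

Define the *load* at cut $t$ as $L_t=\prod_{U\text{ active}}d_{s(U)}^{m_U}$. Let $q$ be the $x$-marginal conditioned on $\max_tL_t\le H$. Then $q$ is an HMM. Its state lists the active counts $m_U$ and the states of $m_U$ copies of each active automaton. A count is chosen, with weight $1/m_U!$, when its group starts, and states of load greater than $H$ are deleted. The number of states at a cut is at most
$$\sum_{m:\,L_t\le H}L_t\le H^2\sum_mL_t^{-1}\le H^2\prod_{s\ge0}(1-1/d_s)^{-3}\le2H^2,$$
where the sums run over the active counts.

*Step 5: bound the load.* For $\theta>0$, the Poisson generating function and (8) give
$$\Pr(L_t>H\mid x)\le H^{-\theta}\exp\Big(C\Lambda\sum_{s\le s_1}2^{(3/2-\alpha)s}(d_s^\theta-1)\Big).\tag{10}$$
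It suffices to make this at most $\varepsilon/(2n)$, because then $\mathrm{TV}(\hat p,q)\le\varepsilon/2$.

If $\alpha>3/2$, take $\theta=(\alpha-3/2)/4$. The sum in (10) is bounded, so $\log H=C\Lambda$ suffices.

If $\alpha\le3/2$, take $\theta=1/\log d_{s_1}$. Then $1/\theta\le C\Lambda$, and by (9) the sum is at most
$$C(s_1+1)2^{(3/2-\alpha)s_1}\le C\Lambda(n/\varepsilon^2)^\nu.$$
So $\log H=C\Lambda^3(n/\varepsilon^2)^\nu$ suffices. ∎

*Proof of Remark 3.3.* When all signs are positive, $K_U$ is a submatrix of the circulant of order $M=3\cdot2^s$ generated by $f(d)=\beta d^{-\alpha}\mathbf 1\{2^s\le d<2^{s+1}\}$. The total variation of $f$ is at most $2\beta2^{-\alpha s}$. Summation by parts gives $|\hat f(k)|\le C2^{(1-\alpha)s}/(1+\min(k,M-k))$. Hence
$$\|K_U\|_*\le\sum_k|\hat f(k)|\le C(s+1)2^{(1-\alpha)s}.$$
With this bound in place of (8), the sum in (10) is bounded for $\theta=(\alpha-1)/4$. ∎

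### C.2 Construction of the Born machine

**Theorem 3.5 (restated).** *For $\alpha>1$, error $\varepsilon$ is attained with $R\le C(n/\varepsilon^2)^{1/(2\alpha-2)+\gamma}$.*

*Proof.* Let $\psi=\sqrt{dp/d\mu}$. Fix a cut, an accuracy $\delta\in(0,1/2)$ and $\theta\in(0,\alpha-1)$. The *rank* of a function is the least number of products $f(x_L)g(x_R)$ that sum to it. Rank is subadditive and submultiplicative.

*Step 1: bound each scale.* Let $F_s=x_L^\top K_sx_R$ collect the pairs of scale $s$ that cross the cut. There are at most $2\cdot4^s$ of them. Hence
$$\|K_s\|_F\le\sqrt2\,\beta\,2^{(1-\alpha)s},\qquad\operatorname{rank}F_s\le r_s:=D2^{s+1}.$$
In particular $\|K\|_F\le C$, so Lemma 3.4 gives $|\mathbb EF_s|=|\langle K_s,\Gamma\rangle|\le C\|K_s\|_F$. By Lemma A.1(b),
$$\|F_s\|_r\le C_1r\,2^{(1-\alpha)s}\qquad(r\ge1).\tag{11}$$

Choose a constant $s_0$ such that $\sum_{s\ge s_0}C_12^{(1-\alpha)s}r_s^\theta\le1/(4e)$. Put
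$$F=\sum_{s\ge s_0}F_s,\qquad Y=\sum_{s\ge s_0}r_s^\theta|F_s|.$$
Then $|F|\le Y$ and $\|Y\|_r\le r/(4e)$. Using $r!\ge(r/e)^r$, we obtain
$$\mathbb Ee^{2Y}\le\sum_{r\ge0}2^{-r}=2.\tag{12}$$

*Step 2: expand the long-range part.* For a multi-index $m=(m_s)_{s\ge s_0}$, put $L(m)=\prod_sr_s^{m_s}$. Define
$$P_{\rm far}=\sum_{m:\,L(m)\le H}\ \prod_s\frac{(F_s/2)^{m_s}}{m_s!}.$$
The term indexed by $m$ has rank at most $L(m)$. So, for any fixed $\gamma'>0$,
$$\operatorname{rank}P_{\rm far}\le H^{1+\gamma'}\sum_mL(m)^{-\gamma'}=H^{1+\gamma'}\prod_s(1-r_s^{-\gamma'})^{-1}\le CH^{1+\gamma'}.\tag{13}$$

Every omitted index has $(L(m)/H)^\theta>1$. Inserting this factor and summing absolute values over all $m$ gives
$$|e^{F/2}-P_{\rm far}|\le H^{-\theta}e^{Y/2}.\tag{14}$$
Set $H=\delta^{-1/\theta}$ and $h_{\rm far}=P_{\rm far}e^{-F/2}$. Then $|h_{\rm far}-1|\le\delta e^Y$, so (12) yields $\|h_{\rm far}-1\|_{L^2(p)}\le\sqrt2\,\delta$.

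*Step 3: expand the short-range part.* Write $\sum_{s<s_0}F_s=\langle u(x_L),v(x_R)\rangle$. Here $u,v$ are linear maps of bounded norm into $\mathbb R^k$, with $k\le D2^{s_0}$. For $b^2=C\log(1/\delta)$, the event $\{|u|,|v|\le b\}$ has probability at least $1-\delta^2$.

Let $P_{\rm near}$ be the indicator of this event times the Taylor polynomial of $e^{\langle u,v\rangle/2}$ of degree $M=\lceil C'\log(1/\delta)\rceil$. Its rank is at most $(M+1)^k$. On the event, $h_{\rm near}=P_{\rm near}e^{-\langle u,v\rangle/2}$ satisfies
$$|h_{\rm near}-1|\le e^{b^2}\frac{(b^2/2)^{M+1}}{(M+1)!}\le\delta.$$
It vanishes elsewhere. Thus $|h_{\rm near}|\le2$ and $\|h_{\rm near}-1\|_{L^2(p)}\le2\delta$.

*Step 4: approximate one cut.* The function $\tilde\psi=\psi\,h_{\rm near}h_{\rm far}$ equals $P_{\rm near}P_{\rm far}$ times a function of rank one. Moreover,
$$\|\psi-\tilde\psi\|_{L^2(\mu)}=\|1-h_{\rm near}h_{\rm far}\|_{L^2(p)}\le5\delta.$$
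Taking $\theta$ close to $\alpha-1$ and $\gamma'$ small, the rank of $\tilde\psi$ is at most
$$R=C\delta^{-\frac1{\alpha-1}-2\gamma}.$$

*Step 5: combine the cuts.* We use the tensor-train truncation argument (Oseledets, 2011). Let $\Pi_t$ project the first $t$ variables onto the top $R$ left singular functions of $\psi$ at cut $t$. Put $\epsilon_t=\|\psi-\Pi_t\psi\|_2$, so that $\epsilon_t\le5\delta$, and let $\phi=\Pi_1\cdots\Pi_{n-1}\psi$.

The projections applied after $\Pi_t$ act only to the left of cut $t$. So $\phi$ has rank at most $R$ at every cut, and is therefore a matrix product of bond dimension at most $R$. For any $\chi$,
$$\|\psi-\Pi_t\chi\|_2^2\le\epsilon_t^2+\|\psi-\chi\|_2^2.$$
By induction, $\|\psi-\phi\|_2^2\le\sum_t\epsilon_t^2$. The Born machine $q\propto\phi^2\mu$ thus satisfies
$$\mathrm{TV}(p,q)\le\Big\|\psi-\frac{\phi}{\|\phi\|_2}\Big\|_2\le2\Big(\sum_t\epsilon_t^2\Big)^{1/2}.\tag{15}$$
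Taking $\delta=\varepsilon/(10\sqrt n)$ completes the proof. ∎

### C.3 The spin glass at every temperature

**Theorem 3.6 (restated).** *For $\alpha>1$ and any $\beta$, with probability at least $1-\eta$, error $\varepsilon$ is attained with $R\le C(n/(\eta\varepsilon^2))^{1/(2\alpha-2)+\gamma}$.*

*Proof.* Fix a cut and keep the notation of Appendix C.2. For each fixed $x\in\{\pm1\}^n$, the energy $F_s(x)$ is a Rademacher sum whose coefficients have Euclidean norm $\|K_s\|_F$. By Khintchine's inequality, (11) and (12) hold with the expectation taken over the signs, for a suitable constant $s_0$.

Let $p_0$ be the Gibbs measure with the couplings in $F$ removed. It is independent of their signs. At most $2^{s_0}$ spins on the left still interact across the cut, so $\sqrt{p_0}$ has rank at most $2^{2^{s_0}}$.

With $Z=\mathbb E_{p_0}e^F$, we have $\sqrt{p_w}=Z^{-1/2}\sqrt{p_0}\,e^{F/2}$. Jensen's inequality gives $Z^{-1}\le\mathbb E_{p_0}e^{-F}\le\mathbb E_{p_0}e^Y$. Replace $e^{F/2}$ by $P_{\rm far}$. By (13), the result has rank at most $CH^{1+\gamma'}$. By (14), its squared error is at most
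$$H^{-2\theta}Z^{-1}\mathbb E_{p_0}e^Y\le H^{-2\theta}\,\mathbb E_{p_0}e^{2Y}.$$

Averaging over the signs and summing over the cuts gives $\mathbb E\sum_t\epsilon_t^2\le2nH^{-2\theta}$. Take $H^{2\theta}=8n/(\eta\varepsilon^2)$. Markov's inequality and (15) give total variation error at most $\varepsilon$ with probability at least $1-\eta$. Choosing $\theta$ close to $\alpha-1$ and $\gamma'$ small yields the stated bond dimension. ∎
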